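# A 1.63-approximation algorithm for the metric two-level facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial time 1.63-approximation algorithm for the metric uncapacitated two-level facility location problem (2-LFLP). The best previous ratio was 1.77, due to Zhang, and the known hardness bound is 1.539. The improvement rests on one observation. If a second-level facility used by a client in a fractional solution is open, then the client can be served at twice the length of its fractional path, plus a small charge to the facility cost, even when none of its first-level facilities is open. We obtain this property from a new linear programming relaxation and a greedy completion procedure, and combine it with clustered randomized rounding.

**Key words.** Two-level facility location – Approximation algorithm – Linear programming relaxation – Randomized rounding

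## 1. Introduction

### 1.1. Problem statement

An instance of the 2-LFLP consists of a nonempty set $\mathcal D$ of clients, a set $\mathcal F_1$ of first-level facilities and a set $\mathcal F_2$ of second-level facilities. Every facility $i$ has an opening cost $f_i\ge0$. The connection costs $c$ on $\mathcal D\cup\mathcal F_1\cup\mathcal F_2$ are assumed throughout to be *metric*: they are nonnegative and symmetric and obey the triangle inequality. All data are rational.

A solution is a pair of nonempty sets $S_1\subseteq\mathcal F_1$ and $S_2\subseteq\mathcal F_2$. Writing $f(S)=\sum_{i\in S}f_i$, its cost is

$$f(S_1)+f(S_2)+\sum_{j\in\mathcal D}\ \min_{k\in S_1,\ i\in S_2}(c_{jk}+c_{ki}).$$

The minimum cost is denoted by $OPT$. The analogous problem with $k$ levels is called the $k$-LFLP. An $(R_f,R_c)$-approximation algorithm returns a solution of cost at most $R_fF+R_cC$ whenever some solution has facility cost $F$ and connection cost $C$.

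### 1.2. Previous results

The approximability of the metric 1-LFLP is now settled. Guha and Khuller [7] proved a hardness bound of $1.463\ldots$. A long sequence of algorithms, including [14, 6, 9, 3], led to Li's ratio of 1.488 [11]. A recent rounding theorem of OpenAI [13] comes arbitrarily close to the hardness bound. Hajiaghayi, Mahdian and Mirrokni [8] attain the bound, and their results give a $(\gamma,1+2e^{-\gamma})$-approximation for $\gamma\ge1$.

For the 2-LFLP, the ratio 3.16 of Shmoys, Tardos and Aardal [14] was lowered to 3 by Aardal, Chudak and Shmoys [1], to 2.43 by Ageev, Ye and Zhang [2], and to 1.77 by the quasi-greedy algorithm of Zhang [15]. Later, Byrka and Rybicki [5] and Byrka, Li and Rybicki [4] improved the ratios for three or more levels. To our knowledge, 1.77 has remained the best ratio for two levels.

Krishnaswamy and Sviridenko [10] showed that no ratio below 1.539 is possible for the 2-LFLP unless $NP\subseteq DTIME(n^{O(\log\log n)})$.

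### 1.3. Our results and techniques

Our main result (Theorem 2) is a deterministic polynomial time 1.63-approximation algorithm for the metric 2-LFLP. It closes about 60% of the gap between 1.77 and 1.539. The guarantee holds against a linear programming relaxation, so it also bounds the integrality gap of that relaxation.

Zhang treats a second-level facility, together with a set of first-level facilities below it, as one facility of a single-level problem. Choosing that set is a coverage problem, and his analysis pays for it by multiplying $R_f$ by $e/(e-1)$. Even if this conversion were applied to the optimal single-level guarantee $(\gamma,1+2e^{-\gamma})$, the resulting ratio would be $1.688\ldots$. To go lower, we show that the clients missed in the coverage step can still be served cheaply.

Suppose that client $j$ would like to use the path $(k,i)$, and that $i$ is open while $k$ is not. There are two ways around $k$.

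* The client can use an open first-level facility that is no farther from $i$ than $k$ is, at cost at most $c_{jk}+3c_{ki}$. Our relaxation provides such a facility by attaching an *anchor* to each second-level facility.
* The client can use a first-level facility near $k$. Our *completion procedure* allows us to charge it $3c_{jk}+c_{ki}$, plus a share of $f_k$, for this option.

The average of the two bounds is $2(c_{jk}+c_{ki})$ plus half of the share. A client therefore has an option between its own path and the usual backup, which is about three times as long.

The rounding scheme that exploits this option is built from known tools.

* The clustering is that of Chudak and Shmoys [6], in the scaled form of Byrka and Aardal [3].
* Copying first-level facilities below each second-level facility and rounding from the top down follows Byrka and Rybicki [5].
* Randomizing the scaling parameter and reducing the analysis to step functions is due to Li [11]. It was applied to several levels in [4].

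### 1.4. Organization of the paper

Section 2 describes the completion procedure, and Section 3 the anchored relaxation. Section 4 presents and analyzes the rounding algorithm. Section 5 fixes its parameters and proves the main theorem. Section 6 contains concluding remarks.

## 2. A completion procedure for the first level

Write $(x)^+=\max\{x,0\}$. For each $k\in\mathcal F_1$, let $\rho_k\ge0$ be the largest solution of

$$\sum_{j\in\mathcal D}(\rho_k-2c_{jk})^+=f_k .$$

This is the radius of Mettu and Plaxton [12] with all distances doubled. Define the *share* of client $j$ in facility $k$ to be $s_{jk}=(\rho_k-2c_{jk})^+$. Then

$$\sum_{j\in\mathcal D}s_{jk}=f_k,\qquad \rho_k\le 2c_{jk}+s_{jk}.\tag{1}$$

Given a solution $(S_1,S_2)$, put $b_k=\min_{i\in S_2}c_{ki}$ and

$$r_j=\min_{k\in S_1}(c_{jk}+b_k),\qquad T_j=\min_{k\in\mathcal F_1}(c_{jk}+b_k+\rho_k),\qquad t_j=\min\{r_j,T_j\}.$$

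Thus $r_j$ is the connection cost of $j$. The *truncated cost* $t_j$ also lets $j$ pass through a closed facility $k$ for a fee of $\rho_k$. The following procedure shows that it is enough to bound the truncated costs.

**Algorithm COMPLETE**

While some client $j$ has $r_j>T_j$, add to $S_1$ a facility $k$ attaining the minimum in the definition of $T_j$.

**Theorem 1.** *Started from a solution $(S_1,S_2)$ with truncated costs $t_j$, Algorithm COMPLETE returns in polynomial time a solution of cost at most $f(S_1)+f(S_2)+\sum_jt_j$.*

*Proof.* The numbers $b_k$ and $T_j$ never change. Consider an iteration with client $j$ and facility $k$. Since $r_j>T_j\ge c_{jk}+b_k$, facility $k$ is not yet open. Hence there are at most $|\mathcal F_1|$ iterations.

By the triangle inequality, $t_j\le t_l+c_{jl}\le t_l+c_{jk}+c_{lk}$ for every client $l$. Since $t_j=c_{jk}+b_k+\rho_k$, it follows that

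$$t_l-(c_{lk}+b_k)\ge\rho_k-2c_{lk}.$$

Opening $k$ replaces $t_l$ by $\min\{t_l,\,c_{lk}+b_k\}$, and so lowers it by at least $s_{lk}$. By (1), the quantity $f(S_1)+\sum_lt_l$ does not increase. At termination, $r_l=t_l$ for every client $l$. □

## 3. The anchored relaxation

A *hub* is a pair $h=(a,i)\in\mathcal F_1\times\mathcal F_2$. We call $a$ its *anchor*. Buying $h$ means opening both $a$ and $i$, at price $f_h=f_a+f_i$.

A *route* of the hub $h=(a,i)$ is a pair $p=(k,h)$ with $k\in\mathcal F_1$ and $c_{ki}\ge c_{ai}$. Let $\mathcal P_h$ be the set of routes of $h$. Buying $p$ means opening $k$. The *length* of $p$ for client $j$ is $c_{jp}=c_{jk}+c_{ki}$.

If $k\ne a$, put $f_p=f_k$ and $s_{jp}=s_{jk}$. If $k=a$, put $f_p=0$ and $s_{jp}=0$. In both cases $\sum_js_{jp}=f_p$.

We use the following linear program, which has polynomial size.

$$\begin{aligned}
\text{Min}\quad&\sum_hf_hy_h+\sum_pf_py_p+\sum_{j,p}c_{jp}x_{jp}\\
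\text{s.t.}\quad&\sum_px_{jp}=1&&\text{for all } j,\\
&\sum_{p\in\mathcal P_h}x_{jp}\le y_h&&\text{for all } j,\ h,\\
&0\le x_{jp}\le y_p\le y_h\le1&&\text{for all } j,\ h,\ p\in\mathcal P_h .
\end{aligned}\tag{2}$$

**Lemma 1.** *The optimal value of (2) is at most $OPT$.*

*Proof.* In an optimal solution, attach each open first-level facility to one nearest open second-level facility. Every client has a shortest open path that follows these attachments. For each $i$ with at least one attached facility, let $a$ be an attached facility nearest to $i$, and set $y_h=1$ for $h=(a,i)$. Every $k$ attached to $i$ gives a route $p=(k,h)$, and we set $y_p=1$. Assign each client to the route that it uses, and set all other variables to zero. This is feasible and pays for each open facility at most once. □

Define the *detour cost* of route $p$ for client $j$ by

$$d_{jp}=2c_{jp}+\tfrac12s_{jp}.$$

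**Lemma 2.** *In any solution in which hub $h$ has been bought, $t_j\le d_{jp}$ for every client $j$ and every $p\in\mathcal P_h$.*

*Proof.* Let $h=(a,i)$ and $p=(k,h)$. If $k=a$, then $t_j\le c_{jp}$. Otherwise, since $c_{ai}\le c_{ki}$,

$$r_j\le c_{ja}+c_{ai}\le c_{jk}+c_{ki}+2c_{ai}\le c_{jk}+3c_{ki}.$$

By (1), we also have

$$T_j\le c_{jk}+c_{ki}+\rho_k\le3c_{jk}+c_{ki}+s_{jk}.$$

The average of the two bounds is $d_{jp}$. □

From now on we fix an optimal solution $(x,y)$ of (2) and delete the hubs with $y_h=0$, together with their routes. Put

$$F_H=\sum_hf_hy_h,\qquad F_P=\sum_pf_py_p,\qquad C=\sum_{j,p}c_{jp}x_{jp}.$$

Since $x_{jp}\le y_p$, the shares satisfy

$$\sum_{j,p}x_{jp}s_{jp}\le F_P.\tag{3}$$

## 4. The rounding algorithm

### 4.1. The algorithm

The algorithm has two rational parameters $\xi$ and $\gamma$, with $1<1/\xi\le\gamma\le2$. We write

$$\beta=\frac1{\xi\gamma}\le1,\qquad \lambda=\gamma(1-e^{-\beta}),\qquad \sigma=\gamma e^{-\beta}=\gamma-\lambda .$$

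For each client $j$, sort the routes by nondecreasing length, breaking ties in a fixed way. In this order, assign to the routes consecutive half-open subintervals of $[0,1)$, where route $p$ gets an interval of measure $x_{jp}$. Let $p_j(u)$ be the route whose interval contains $u$. Let $c_j(u)$ and $s_j(u)$ be its length and share for $j$. The function $c_j$ is a nonnegative, nondecreasing step function that does not depend on the parameters.

Let $\bar x_{jp}$ be the measure of $\{u<\xi:p_j(u)=p\}$. A route is *close* for $j$ if $\bar x_{jp}>0$. Let $H_j$ be the set of hubs of the close routes of $j$. The maximum and the average length of these routes are

$$M_j=\max_{u<\xi}c_j(u),\qquad A_j=\frac1\xi\int_0^\xi c_j(u)\,du .$$

**Algorithm ROUND$(\xi,\gamma)$**

Step 1. Scan the clients by nondecreasing $M_j+A_j$. Declare $j$ a *center* if $H_j$ is disjoint from $H_l$ for every earlier center $l$. For $p\in\mathcal P_h$, put $z_p=\bar x_{lp}$ if $h\in H_l$ for a center $l$, and $z_p=0$ otherwise.

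Step 2. Make the following independent *draws*.

* For each center $l$, make one draw. It selects route $p$ with probability $\bar x_{lp}/\xi$, and also selects the hub of $p$. We call $p$ the *forced route* of the draw.
* For each hub $h$, make two draws without a forced route. Each selects $h$ with probability $\frac12\big(\gamma y_h-\sum_{p\in\mathcal P_h}z_p/\xi\big)$, and otherwise selects nothing.

Step 3. Each draw that has selected a hub $h$ buys $h$ and its forced route, if it has one. It also buys each $p\in\mathcal P_h$ independently with probability $\mu_p=\beta(y_p-z_p)/y_h$.

Step 4. Apply Algorithm COMPLETE to the resulting solution.

All the probabilities lie in $[0,1]$, because $z_p\le y_p\le y_h\le1$, $\sum_{p\in\mathcal P_h}z_p\le y_h$ and $1/\xi\le\gamma\le2$. There is at least one center, so Step 3 produces a feasible solution.

### 4.2. Analysis

Let $W$ be the total price of the purchases in Step 3, counted with multiplicity.

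**Lemma 3.** *The expected number of draws that select hub $h$ is $\gamma y_h$. Moreover, $\mathrm E[W]=\gamma F_H+F_P/\xi$.*

*Proof.* The first claim is immediate from Step 2. The expected number of purchases of a route $p\in\mathcal P_h$ is then $z_p/\xi+\gamma y_h\mu_p=y_p/\xi$. □

For a client $j$, let $\tau_j$ be the smallest of the following numbers:

* the lengths $c_{jp}$ of the routes bought in Step 3;
* the detour costs $d_{jp}$ of all routes of the hubs bought in Step 3.

By Lemma 2, $t_j\le\tau_j$ after Step 3. By Theorem 1, the output therefore costs at most $W+\sum_j\tau_j$.

Fix a client $j$. An *outcome* of a draw records its selection, its purchases, and an independent uniform number in $[0,1]$. The last component serves only to let us split events into parts of any prescribed probability. Let $\Omega$ be the disjoint union of the outcome spaces of all draws. Let $\nu$ be the measure on $\Omega$ that agrees with the probability measure on each of these spaces. If $\Omega_h$ is the set of outcomes that select $h$, then $\nu(\Omega_h)=\gamma y_h$.

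We label some outcomes according to the use that $j$ can make of them. For each $u\in[0,1)$ there are two labels with *position* $u$:

* a *direct* label, of value $c_j(u)$;
* a *detour* label, of value $2c_j(u)+\frac12s_j(u)$.

**Lemma 4.** *We can give each outcome at most one label so that the following hold.*

*(i) An outcome with a label of position $u$ buys the hub of $p_j(u)$. If the label is direct, it also buys $p_j(u)$.*

*(ii) For each interval $I\subseteq[0,1)$, the outcomes with a direct label positioned in $I$ have measure $\lambda|I|$. Those with a detour label positioned in $I$ have measure $\sigma|I|$.*

*Proof.* Fix a hub $h$ and a set $Q\subseteq\mathcal P_h$. Write $z(Q)$, $y(Q)$ and $x_j(Q)$ for the sums of $z_p$, $y_p$ and $x_{jp}$ over $Q$. The outcomes in $\Omega_h$ that buy no route of $Q$ have measure

$$\Big(\gamma y_h-\frac{z(Q)}{\xi}\Big)\prod_{p\in Q}(1-\mu_p)
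=\gamma y_h\Big(1-\frac{\beta z(Q)}{y_h}\Big)\prod_{p\in Q}(1-\mu_p)
\le\gamma y_h\,e^{-\beta y(Q)/y_h}.$$

We have $x_j(Q)\le y(Q)$ and $x_j(Q)\le y_h$. Also $1-e^{-\beta v}\ge v(1-e^{-\beta})$ for $v\in[0,1]$. Hence the outcomes that buy some route of $Q$ have measure at least

$$\gamma y_h\big(1-e^{-\beta x_j(Q)/y_h}\big)\ge\lambda x_j(Q).$$

This is Hall's condition for a transportation problem. Its sources are the finitely many classes of outcomes in $\Omega_h$ with the same purchases. Its sinks are the routes $p\in\mathcal P_h$, with demands $\lambda x_{jp}$. It follows that there are disjoint sets $\Omega_p\subseteq\Omega_h$ of measure $\lambda x_{jp}$ such that every outcome in $\Omega_p$ buys $p$.

The rest of $\Omega_h$ has measure $\gamma y_h-\lambda x_j(\mathcal P_h)\ge\sigma x_j(\mathcal P_h)$. It therefore contains disjoint sets $\Omega'_p$ of measure $\sigma x_{jp}$. Spread the direct labels of the interval of $p$ uniformly over $\Omega_p$, and its detour labels uniformly over $\Omega_p'$. □

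We now introduce a parameter $w\in[\xi,1]$, used only in the analysis, and erase all detour labels with position $u\ge w$. Let $N(v)$ be the measure of the outcomes that still carry a label of value at most $v$. Put

$$X_j=\lambda\int_\xi^1(c_j(u)-M_j)\,du+\sigma\int_\xi^w(c_j(u)-M_j)\,du,\qquad B_j=2M_j+A_j+X_j .$$

The next lemma shows that $B_j$ can serve as the backup cost of $j$. It adapts the backup estimates of [3, 11].

**Lemma 5.** $\displaystyle \mathrm E[\tau_j]\le\int_0^{B_j}e^{-N(v)}\,dv.$

*Proof.* Let $Z$ be the minimum of $B_j$ and the values of the labels on the realized outcomes. The draws are independent, so the inequality $1-x\le e^{-x}$ gives $\Pr[Z>v]\le e^{-N(v)}$. It suffices to prove $\mathrm E[\tau_j]\le\mathrm E[Z]$.

By Step 1 there is a center $l$, possibly $j$ itself, such that

$$H_j\cap H_l\ne\emptyset\qquad\text{and}\qquad M_l+A_l\le M_j+A_j.$$

Let $K$ be the outcome space of the draw of $l$. For $\omega\in K$, let $L(\omega)$ be the length for $l$ of the forced route. Then $L\le M_l$ and $\int_KL\,d\nu=A_l$. When $\omega$ is realized, the triangle inequality gives $\tau_j\le c_{jl}+L(\omega)$.

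Let $O\subseteq K$ consist of the outcomes with a label of value at most $B_j$, and put $o=\nu(O)$. By Lemma 4(i), $\tau_j$ is at most the value of every realized label. So $\tau_j\le Z$ whenever the outcome of the draw of $l$ lies in $O$. This finishes the proof if $o=1$.

Suppose that $o<1$, and let $\bar L\le M_l$ be the mean of $L$ on $K\setminus O$. We claim that

$$c_{jl}+\bar L\le B_j.\tag{4}$$

If two routes $p,p'$ belong to the same hub $(a,i)$, then $c_{jl}\le c_{ji}+c_{li}\le c_{jp}+c_{lp'}$. Applied to a hub in $H_j\cap H_l$, this gives $c_{jl}\le M_j+M_l$. For $\omega\in O$ with label position $u(\omega)$, it gives $c_{jl}\le c_j(u(\omega))+L(\omega)$. Integrate the second bound over $O$ and add $1-o$ times the first. We get

$$\begin{aligned}
c_{jl}&\le M_j+(1-o)M_l+\int_O\big(c_j(u(\omega))-M_j\big)\,d\nu+\int_OL\,d\nu\\
&\le M_j+(1-o)M_l+X_j+A_l-(1-o)\bar L .
\end{aligned}$$

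The second line uses Lemma 4(ii), together with the facts that $c_j\le M_j$ on $[0,\xi)$ and $c_j\ge M_j$ on $[\xi,1)$. Adding $\bar L$ and using $o\bar L\le oM_l$, we obtain

$$c_{jl}+\bar L\le M_j+M_l+A_l+X_j\le B_j,$$

which is (4).

Let $Z'$ be the smallest value of a label realized by the other draws, or $+\infty$ if there is none. It is independent of the draw of $l$. If the outcome of that draw lies in $K\setminus O$, then

$$Z=\min\{Z',B_j\}\qquad\text{and}\qquad\tau_j\le\min\{Z',c_{jl}+L\}.$$

Condition on this event and on $Z'$. By Jensen's inequality and (4), the conditional expectation of $\tau_j$ is at most $\min\{Z',c_{jl}+\bar L\}\le Z$. □

We next replace this bound by one that is linear in $c_j$. Assume from now on that $\xi\in[\frac12,\frac34]$. Define $q=e^{-\lambda-\sigma w}$ and

$$\phi(u)=\begin{cases}\lambda e^{-\lambda u},&0\le u<\frac34,\\ \lambda e^{-\lambda u-\sigma/2},&\frac34\le u<1,\end{cases}
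\qquad
\psi(u)=\begin{cases}\sigma e^{-3\lambda/4-\sigma u},&0\le u<\frac12,\\ \sigma e^{-\lambda-\sigma u},&\frac12\le u<w,\\ 0,&w\le u<1.\end{cases}$$

For $t\in[0,1)$, put

$$G(t)=\int_t^1\big(\phi(u)+2\psi(u)\big)\,du+q\,B(t),\tag{5}$$

where

$$B(t)=\begin{cases}3-t/\xi,&t<\xi,\\ \lambda(1-t)+\sigma(w-t)^+,&t\ge\xi.\end{cases}$$

Finally, write $c_j$ as a finite sum $c_j=\sum_t\alpha_{jt}\mathbf 1_{[t,1)}$ with $\alpha_{jt}\ge0$. These coefficients do not depend on the parameters, and

$$\sum_{j,t}\alpha_{jt}(1-t)=C.\tag{6}$$

**Lemma 6.** $\displaystyle \mathrm E[\tau_j]\le\sum_t\alpha_{jt}G(t)+\frac\sigma2e^{-3\lambda/4}\sum_px_{jp}s_{jp}.$

*Proof.* Consider an auxiliary Poisson process of labels. It has intensity $\lambda$ on the direct labels and intensity $\sigma$ on the detour labels with position below $w$. It contains no label of value at most $v$ with probability $e^{-N(v)}$. The integral in Lemma 5 is thus the expected minimum of $B_j$ and the values of the points of this process.

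Order the labels in four blocks, each by increasing position:

1. the direct labels in $[0,\frac34)$;
2. the detour labels in $[0,\frac12)$;
3. the direct labels in $[\frac34,1)$;
4. the detour labels in $[\frac12,w)$.

The minimum is at most the value of the first point in this order, or $B_j$ if there is no point. The first point is the direct label at $u$ with density $\phi(u)$, and the detour label at $u$ with density $\psi(u)$. There is no point with probability $q$. Hence

$$\mathrm E[\tau_j]\le\int_0^1(\phi+2\psi)\,c_j\,du+qB_j+\frac12\int_0^1\psi\,s_j\,du .$$

Since $\psi\le\sigma e^{-3\lambda/4}$, the last term is at most the last term in the statement.

The quantities $M_j$, $A_j$ and $X_j$ are linear on the cone of nondecreasing step functions, since $M_j$ is the left limit of $c_j$ at $\xi$. For the function $\mathbf 1_{[t,1)}$ with $t<\xi$, they equal $1$, $1-t/\xi$ and $0$. For $t\ge\xi$, they equal $0$, $0$ and $\lambda(1-t)+\sigma(w-t)^+$. Thus $B_j=\sum_t\alpha_{jt}B(t)$, and the first two terms sum to $\sum_t\alpha_{jt}G(t)$. □

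**Lemma 7.** *Let $\eta=1/\xi+\frac\sigma2e^{-3\lambda/4}$. Algorithm ROUND$(\xi,\gamma)$ can be derandomized so that it returns, in polynomial time, a solution of cost at most*

$$\gamma F_H+\eta F_P+\sum_{j,t}\alpha_{jt}G(t).\tag{7}$$

*Proof.* By Lemmas 3 and 6 and by (3), the expectation of $W+\sum_j\tau_j$ is at most (7). We apply the method of conditional expectations to this quantity. First fix the selections of Step 2 one at a time, and then the coin flips of Step 3. There are polynomially many choices, and their probabilities are rational.

The conditional expectation of $W$ is computed by linearity. The variable $\tau_j$ takes polynomially many values, and it is a minimum of independent variables, one for each draw. For one draw, the probability that its variable exceeds a given value is a sum, over the possible selections, of products of coin probabilities. This remains true after some choices are fixed. So all the conditional expectations can be computed exactly in polynomial time. □

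## 5. The choice of parameters

We use the six triples $(\xi,\gamma,w)$ of Table 1. The weights $\theta$ sum to one, and a bar over a quantity denotes its $\theta$-weighted mean over the six rows. The table also lists approximate values of $\lambda$, $\sigma$, $q$ and

$$J=(e^{-3\lambda/4}-e^{-\lambda})(1-e^{-\sigma/2}).$$

**Table 1.** Parameters. The columns $\xi,\gamma,w,\theta$ are exact.

| Row | $\xi$ | $\gamma$ | $w$ | $\theta$ | $\lambda$ | $\sigma$ | $q$ | $J$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 0.50 | 2 | 0.50 | 0.074 | 1.26424 | 0.73576 | 0.19551 | 0.03232 |
| 2 | 0.55 | 20/11 | 0.55 | 0.074 | 1.14931 | 0.66887 | 0.21933 | 0.02998 |
| 3 | 0.60 | 5/3 | 0.60 | 0.074 | 1.05353 | 0.61313 | 0.24137 | 0.02774 |
| 4 | 0.65 | 20/13 | 0.65 | 0.074 | 0.97249 | 0.56597 | 0.26175 | 0.02565 |
| 5 | 0.70 | 1.575 | 1 | 0.100 | 0.93914 | 0.63586 | 0.20701 | 0.02818 |
| 6 | 0.75 | 1.575 | 1 | 0.604 | 0.89950 | 0.67550 | 0.20701 | 0.02940 |

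**Lemma 8.** *We have $\bar\gamma\le1.63$, $\bar\eta\le1.63$, and $\bar G(t)\le1.63\,(1-t)$ for all $t\in[0,1)$.*

*Proof.* Table 1 gives $\bar\gamma<1.6286$.

We reduce the inequality for $\bar G$ to finitely many points. Divide $[0,1)$ into half-open intervals at the points $0.50,\,0.55,\ldots,0.75$. On each interval, and for each row, $\phi+2\psi$ is continuous and nonincreasing and $B$ is affine. By (5), $G$ is convex on the interval.

The only discontinuity of $G$ is at $\xi$. It is a downward jump, because $B(\xi-)=2$ and $B(\xi)\le\gamma(1-\xi)\le1$. Moreover, $G(1-)=0$. It is therefore enough to check the inequality at $t=0$ and for the left limits at the six division points.

Integration in (5) gives

$$G(0)=1+e^{-\lambda}+J+q,$$

and, for $\frac12\le t\le\frac34$,

$$G(t-)=e^{-\lambda t}-e^{-\lambda}-J+2\big(e^{-\lambda-\sigma t}-q\big)^++q\,B(t-).$$

Table 2 lists these values and the values of $\eta$. In every column, the weighted mean is below the required bound. □

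**Table 2.** Values of $\eta$, $G(0)$ and the left limits $G(t-)$, rounded up.

| Row | $\eta$ | $G(0)$ | $t=0.50$ | $0.55$ | $0.60$ | $0.65$ | $0.70$ | $0.75$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 2.1426 | 1.5103 | 0.6078 | 0.2954 | 0.2525 | 0.2115 | 0.1722 | 0.1345 |
| 2 | 1.9595 | 1.5662 | 0.6896 | 0.6233 | 0.2558 | 0.2152 | 0.1761 | 0.1386 |
| 3 | 1.8058 | 1.6179 | 0.7676 | 0.7017 | 0.6378 | 0.2168 | 0.1782 | 0.1410 |
| 4 | 1.6750 | 1.6656 | 0.8415 | 0.7763 | 0.7129 | 0.6512 | 0.1789 | 0.1421 |
| 5 | 1.5858 | 1.6262 | 0.8343 | 0.7730 | 0.7136 | 0.6560 | 0.6001 | 0.2282 |
| 6 | 1.5054 | 1.6432 | 0.8510 | 0.7899 | 0.7307 | 0.6732 | 0.6175 | 0.5634 |
| Weighted mean | 1.6290 | 1.6258 | 0.8126 | 0.7318 | 0.6503 | 0.5681 | 0.4852 | 0.4043 |
| Required bound | 1.6300 | 1.6300 | 0.8150 | 0.7335 | 0.6520 | 0.5705 | 0.4890 | 0.4075 |

**Theorem 2.** *There is a deterministic polynomial time 1.63-approximation algorithm for the metric 2-LFLP. Its output costs at most 1.63 times the optimal value of (2).*

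*Proof.* Solve (2). Run the derandomized Algorithm ROUND for each of the six pairs $(\xi,\gamma)$ in Table 1, and return the cheapest solution. Its cost is at most the weighted mean of the six bounds (7). By Lemma 8 and (6), this mean satisfies

$$\bar\gamma F_H+\bar\eta F_P+\sum_{j,t}\alpha_{jt}\bar G(t)\le1.63\,(F_H+F_P+C).$$

By Lemma 1, the right-hand side is at most $1.63\,OPT$. □

## 6. Concluding remarks

We have not determined the approximation threshold of the metric 2-LFLP. Under the assumption of [10], it lies between 1.539 and 1.63. The parameters in Table 1 were chosen to keep the verification short, and we do not claim that they are optimal.

Two features of the algorithm suggest room for improvement. First, the backup cost comes from clustering, whereas the optimal single-level algorithms [13, 8] use iterative rounding. It would be useful to have a version of that rounding which also gives credit for detours. Second, the probability with which a draw buys a route does not depend on which other hubs were selected, so the same group of clients may be provided for several times. Whether these two losses account for the whole remaining gap is open, as is the exact integrality gap of (2).

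## References

1. Aardal, K., Chudak, F.A., Shmoys, D.B.: A 3-approximation algorithm for the k-level uncapacitated facility location problem. Information Processing Letters **72**, 161–167 (1999)
2. Ageev, A., Ye, Y., Zhang, J.: Improved combinatorial approximation algorithms for the k-level facility location problem. In: Proceedings of ICALP, LNCS 2719, 2003, pp. 145–156
3. Byrka, J., Aardal, K.: An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. SIAM Journal on Computing **39**, 2212–2231 (2010)
4. Byrka, J., Li, S., Rybicki, B.: Improved approximation algorithm for k-level UFL with penalties, a simplistic view on randomizing the scaling parameter. arXiv:1310.2386 (2013)
5. Byrka, J., Rybicki, B.: Improved LP-rounding approximation algorithm for k-level uncapacitated facility location. In: Proceedings of ICALP, 2012
6. Chudak, F.A., Shmoys, D.B.: Improved approximation algorithms for the uncapacitated facility location problem. SIAM Journal on Computing **33**, 1–25 (2003)
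7. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. Journal of Algorithms **31**, 228–248 (1999)
8. Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)
9. Jain, K., Mahdian, M., Saberi, A.: A new greedy approach for facility location problems. In: Proceedings of STOC, 2002, pp. 731–740
10. Krishnaswamy, R., Sviridenko, M.: Inapproximability of the multi-level uncapacitated facility location problem. In: Proceedings of SODA, 2012
11. Li, S.: A 1.488 approximation algorithm for the uncapacitated facility location problem. Information and Computation **222**, 45–58 (2013)
12. Mettu, R.R., Plaxton, C.G.: The online median problem. SIAM Journal on Computing **32**, 816–832 (2003)
13. OpenAI: The approximation threshold for metric k-median. Preprint, github.com/openai/math (2026)
14. Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: Proceedings of STOC, 1997, pp. 265–274
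15. Zhang, J.: Approximating the two-level facility location problem via a quasi-greedy approach. Mathematical Programming, Ser. A **108**, 159–176 (2006)
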